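# The exact rate of consistency of data-driven Wasserstein distributionally robust generalized Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized Nash games in which each agent hedges against a Wasserstein ball centred at its private sample. Pantazis, Franci and Grammatico proved that the variational equilibria of these games are asymptotically consistent. For an agent with radius $\epsilon$ and $K$ samples in $\mathbb R^p$, their argument gives an error of order $\epsilon+K^{-1/p}$. For bounded uncertainty and $p\ge3$, we show that the worst-case error is, up to universal constants,
$$\epsilon+\min\{K^{-1/p},\ H^{1/2-1/p}K^{-1/2}+\vartheta\}.$$
Up to a logarithm, $H$ is the dimension of the agent's own decision plus the number of directions in which the game fails to be monotone. The term $\vartheta$ measures the monotonicity lost through the other agents' radii. Neither the number of agents nor their sample sizes appear. We also give a high-probability bound for unbounded uncertainty, and show that the improvement fails for shared data and for non-variational equilibria.

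## I. Introduction

Participants in electricity markets and shared networks often base their decisions on records that their competitors cannot see. Each of them needs to know whether an equilibrium computed from such records is still a good response under its true distribution. This is harder to answer than in optimization. The other agents react to one's decision, and can therefore move the game to a point where one's sample is misleading.

Pantazis, Franci and Grammatico [1] model this situation as a distributionally robust (DR) generalized Nash game with individual Wasserstein balls. Their consistency theorem [1, Theorem 3] states that variational DR equilibria accumulate, almost surely, at variational equilibria of the true game. It rests on a uniform pseudogradient bound [1, Lemma 6], which together with [2] gives agent $i$ an error of order $\epsilon_i+K_i^{-1/p}$. If the robust game is strongly monotone and the worst-case distributions are Lipschitz in the decisions, the same rate holds for the distance between equilibria [1, Corollary 2]. The related work [7] studies monotonicity and equilibrium seeking in a penalized model.

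Root-$K$ rates are known by two other routes. Covering arguments for sample average approximation [3], [4] require regularity in all decisions and pay for the dimension of the whole profile, which gives $\sqrt{nN/K_i}$ for $N$ agents with $n$ variables each. Stability arguments [5] require a strongly monotone Lipschitz operator, and their constants depend on the conditioning of the whole game; see also [6] for forward-backward schemes. For a single DR decision maker, root-$K$ cost certificates appear in [8], [9].

In contrast, we bound the error of each agent at every variational equilibrium without covering the whole profile and without strong monotonicity. We also prove matching lower bounds.

### A. Main Contributions

1. We prove a finite-sample bound for a single agent that holds for arbitrary fixed datasets of the others (Theorem 1). In a monotone robust game it is of order $\epsilon_i+\sqrt{n_i/K_i}$, up to a logarithm of the agent's own constants.
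2. We determine the exact worst-case rate, jointly in the sample size, the dimensions, the conditioning and the radii (Theorem 2). In particular, the robustness of the *other* agents can bring back the rate $K_i^{-1/p}$ in a strongly monotone game.
3. We deduce quantitative forms of [1, Theorem 3], remove the assumption on worst-case distributions from [1, Corollary 2], and bound the average error at non-variational equilibria.

The main new step is Lemma 3. It shows that monotonicity and privacy force an agent's gradient noise to be regular in the opponents' decisions. The lemma is in the spirit of the Baillon–Haddad theorem [10], but concerns operators that are not gradients. The chaining and concentration tools are classical [11]–[13]. Indexing subsets of the support by well-separated decisions, as our lower bounds do, is an idea from stochastic convex optimization [14], [15].

## II. Problem formulation

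### A. Preliminaries

Norms are Euclidean, and $C,c>0$ denote universal constants that may change between occurrences. We write $\mathcal M(\Xi)$ for the distributions on $\Xi\subseteq\mathbb R^p$ with finite first moment, and $d_W$ for the 1-Wasserstein distance. If $f$ is $L$-Lipschitz, then $|\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb Q'}f|\le L\,d_W(\mathbb Q,\mathbb Q')$.

A ball of radius $r$ in $\mathbb R^d$ has a $\delta$-net with at most $(1+2r/\delta)^d$ points. It also contains at least $(r/\delta)^d$ points at mutual distances at least $\delta$.

### B. DR generalized games with private data

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^{n_i}$, subject to $x\in\mathcal X\subseteq X:=\prod_jX_j$. Let $\mathcal X_i(x_{-i}):=\{y:(y,x_{-i})\in\mathcal X\}$ and $D_i:=\operatorname{diam}X_i$. The agent holds $K_i$ i.i.d. samples from $\mathbb P_i\in\mathcal M(\Xi_i)$, with empirical distribution $\hat{\mathbb P}_i$, and minimizes
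$$\mathcal R_i(x):=\sup\{\mathbb E_{\mathbb Q}[h_i(x,\xi_i)]:\ \mathbb Q\in\mathcal M(\Xi_i),\ d_W(\mathbb Q,\hat{\mathbb P}_i)\le\epsilon_i\}.$$
Our first assumption collects the basic hypotheses of [1].

**Assumption 1.** The sets $X_i$ and $\mathcal X$ are nonempty, compact and convex. Each $h_i$ is measurable and $\mathbb P_i$-integrable in $\xi_i$, and is convex in $x_i$ on an open convex neighbourhood of $X_i$ for all $x_{-i}\in X_{-i}$ and $\xi_i\in\Xi_i$. On an open set $U\supset X$, the function $h_i(\cdot,\xi_i)$ is continuously differentiable, $\mathcal R_i$ is finite and continuous, and $g_i:=\nabla_{x_i}h_i$ is $L_i$-Lipschitz in $\xi_i$.

Write $g_i(x,\mathbb Q):=\mathbb E_{\mathbb Q}[g_i(x,\xi_i)]$, which is continuous in $x$ by dominated convergence. Define
$$G(x,\xi):=\operatorname{col}(g_i(x,\xi_i))_i,\quad F_{\mathbb P}(x):=\operatorname{col}(g_i(x,\mathbb P_i))_i,\quad e_i(x):=g_i(x,\hat{\mathbb P}_i)-g_i(x,\mathbb P_i).$$

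A profile $x\in\mathcal X$ is a *DR generalized Nash equilibrium* (DRGNE) if each $x_i$ minimizes $\mathcal R_i(\cdot,x_{-i})$ over $\mathcal X_i(x_{-i})$. It is *variational* (a vDRGNE) if there are $v_i\in\partial_{x_i}\mathcal R_i(x)$ with $v^\top(x'-x)\ge0$ for all $x'\in\mathcal X$. We then call $(x,v)$ a vDRGNE pair. Such pairs exist [1, Proposition 1].

We measure errors by
$$\operatorname{err}_i(x,v):=\|v_i-g_i(x,\mathbb P_i)\|,\qquad \operatorname{gap}_i(x):=\max_{y\in\mathcal X_i(x_{-i})}g_i(x,\mathbb P_i)^\top(x_i-y).$$
By convexity, $\operatorname{gap}_i$ bounds what agent $i$ can gain by deviating in the true game. At a vDRGNE pair,
$$\operatorname{gap}_i\le D_i\operatorname{err}_i,\qquad \operatorname{res}(x):=\|x-\operatorname{proj}_{\mathcal X}[x-F_{\mathbb P}(x)]\|\le\Big(\sum_i\operatorname{err}_i^2\Big)^{1/2}.\tag{1}$$
The residual is continuous and vanishes exactly at the variational equilibria of the true game. Hence $\operatorname{res}\to0$ yields the conclusion of [1, Theorem 3].

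The next lemma is the part of [1, Lemma 6] that concerns the radius.

**Lemma 1.** Under Assumption 1, $\|v_i-g_i(x,\hat{\mathbb P}_i)\|\le L_i\epsilon_i$ for all $x\in\mathcal X$ and $v_i\in\partial_{x_i}\mathcal R_i(x)$. Consequently, $\operatorname{err}_i(x,v)\le L_i\epsilon_i+\|e_i(x)\|$.

*Proof.* See Appendix A. ∎

**Assumption 2.** Let $s_i(\xi):=L_i\mathbb E_{\xi'\sim\mathbb P_i}\|\xi-\xi'\|$. There is $\sigma_i>0$ such that $\mathbb E_{\mathbb P_i}[s_i^q]\le q!\,\sigma_i^q/2$ for all integers $q\ge2$.

This is weaker than the light-tail condition [1, Assumption 6]. For bounded supports, any positive $\sigma_i\ge L_i\operatorname{diam}\Xi_i$ works.

### C. Monotonicity seen from one agent

**Assumption 3.** There are a convex set $\mathcal D$ with nonempty interior and $\mathcal X\subseteq\mathcal D\subseteq U$, constants $\alpha,b_i\ge0$, and a matrix $\Pi_i$ with $k_i\ge0$ rows, such that for all $x,x'\in\mathcal D$ and $\xi\in\prod_j\Xi_j$:

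(a) $\|g_i(x,\xi_i)-g_i(x',\xi_i)\|\le b_i\|x_i-x_i'\|$ whenever $x_{-i}=x'_{-i}$;

(b) $(x-x')^\top(G(x,\xi)-G(x',\xi))\ge\alpha\|x-x'\|^2-b_i\|x_i-x_i'\|^2-\|\Pi_i(x_{-i}-x'_{-i})\|^2$.

Part (a) concerns only the agent's own variable. Monotonicity of $G(\cdot,\xi)$ on $\mathcal D$, as in [1, Assumption 9], gives (b) with $k_i=0$. At the other extreme, every game with $\ell$-Lipschitz $G(\cdot,\xi)$ satisfies the assumption with $\alpha=0$, $b_i=\ell$ and $\Pi_i=\sqrt\ell\,I$.

Robustification can destroy monotonicity, and we quantify the loss as follows. For $\mathbb Q=(\mathbb Q_j)_{j\ne i}\in\prod_{j\ne i}\mathcal M(\Xi_j)$, put $B_{\mathbb Q}(x):=\operatorname{col}(g_j(x,\mathbb Q_j))_{j\ne i}$. Let $\mathcal F_{-i}(x):=\prod_{j\ne i}\partial_{x_j}\mathcal R_j(x)$.

**Definition 1.** Fix the datasets and radii of the agents $j\ne i$. A number $\theta_i\ge0$ is a *defect* if, for all $x=(x_i,z)$ and $x'=(x_i',z')$ in $\mathcal X$, all $v\in\mathcal F_{-i}(x)$ and all $v'\in\mathcal F_{-i}(x')$, some $\mathbb Q$ satisfies
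$$(z-z')^\top\big(B_{\mathbb Q}(x)-B_{\mathbb Q}(x')-v+v'\big)\le\alpha\|x-x'\|^2+\|\Pi_i(z-z')\|^2+\theta_i.\tag{2}$$

**Lemma 2.** Let $r_i^2:=\sum_{j\ne i}L_j^2\epsilon_j^2$. Each of the following is a defect:

(i) $2\sum_{j\ne i}L_j\epsilon_jD_j$;

(ii) $r_i^2/(\alpha+\lambda_{\min}(\Pi_i^\top\Pi_i))$, if the denominator is positive;

(iii) $0$, if there are constants $c_j$ with $\sum_{j\ne i}L_j^2c_j^2\le\alpha^2$ and the following property. For $x\ne x'$, any $v\in\mathcal F_{-i}(x)$ and $v'\in\mathcal F_{-i}(x')$ can be written as $v=B_{\mathbb Q}(x)$ and $v'=B_{\mathbb Q'}(x')$, with $d_W(\mathbb Q_j,\mathbb Q_j')\le c_j\|x-x'\|$.

*Proof.* See Appendix A. ∎

Case (iii) covers the conditions under which [1, Theorem 5] proves that the robust game is monotone, including the boundary case where it is not strongly monotone.

## III. Statistical guarantees and rate of consistency

### A. A bound for each agent

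Let $M_i:=\max_{x\in\mathcal X}\|g_i(x,\mathbb P_i)\|$ and $D_i^\Pi:=\operatorname{diam}\{\Pi_ix_{-i}:x\in\mathcal X\}$, and set
$$\kappa_i:=3+\big(M_i+L_i\epsilon_i+b_iD_i+\sqrt{b_i}\,D_i^\Pi\big)/\sigma_i.$$

**Theorem 1.** Let Assumption 1 hold, and let Assumptions 2 and 3 hold for agent $i$. Fix arbitrary datasets and radii of the other agents, with defect $\theta_i$. Let $\beta_i\in(0,1)$ satisfy $\ln(2/\beta_i)\le K_i$. With probability at least $1-\beta_i$ over the sample of agent $i$, every vDRGNE pair satisfies
$$\operatorname{err}_i(x,v)\le\mathcal E_i:=L_i\epsilon_i+C\sigma_i\sqrt{\frac{(n_i+k_i)\ln\kappa_i+\ln(2/\beta_i)}{K_i}}+C\sqrt{b_i\theta_i}.$$

We prepare the proof with three lemmas. Until the end of this subsection we drop the index $i$ and write $x=(y,z)$ with $y=x_i$.

For $\xi\in\Xi_i$ and fixed $\mathbb Q$, define
$$T_\xi(x):=\operatorname{col}\big(g(x,\xi)+by,\ B_{\mathbb Q}(x)+\Pi^\top\Pi z\big)-\alpha x.$$
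Integrating Assumption 3(b) against $\bigotimes_{j\ne i}\mathbb Q_j$ shows that $T_\xi$ is monotone on $\mathcal D$. Only its first block depends on $\xi$.

**Lemma 3.** Let $x,x'\in\mathcal D$ and $E_\xi:=(x-x')^\top(T_\xi(x)-T_\xi(x'))\ge0$. For all $\xi,\xi'\in\Xi_i$,
$$\big\|[g(x,\xi)-g(x,\xi')]-[g(x',\xi)-g(x',\xi')]\big\|\le2b\|y-y'\|+2\sqrt{2bE_\xi}+2\sqrt{2bE_{\xi'}}.$$

*Proof.* Both sides are continuous in $(x,x')$, so we may assume $x,x'\in\operatorname{int}\mathcal D$. Fix a unit vector $u\in\mathbb R^n$ and set $\bar u:=(u,0)$ and $P(t,r):=x+t\bar u+r(x'-x)$. For small $\tau>0$, the planar map
$$(f_1,f_2)(t,r):=\big(\bar u^\top T_\xi(P(t,r)),\ (x'-x)^\top T_\xi(P(t,r))\big)$$
is continuous and monotone near $[0,\tau]\times[0,1]$. Define the matrix $m^\xi$ by
$$m^\xi_{a1}:=\frac1\tau\int_0^1[f_a(\tau,r)-f_a(0,r)]\,dr,\qquad m^\xi_{a2}:=\frac1\tau\int_0^\tau[f_a(t,1)-f_a(t,0)]\,dt,\qquad a=1,2.$$
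If $f$ is smooth, then $m^\xi$ is its average Jacobian over the rectangle, so its quadratic form is nonnegative. Mollification preserves monotonicity and converges uniformly on the rectangle, so the same holds for continuous $f$. Assumption 3(a) gives $m^\xi_{11}\le2b$. Therefore
$$|m^\xi_{12}+m^\xi_{21}|\le2\sqrt{m^\xi_{11}m^\xi_{22}}\le2\sqrt{2b\,m^\xi_{22}}.$$

The functions $f_2$ for $\xi$ and $\xi'$ differ by $(y'-y)^\top[g(P,\xi)-g(P,\xi')]$, because the opponents' block cancels. This difference is $2b\|y-y'\|$-Lipschitz in $t$, so $|m^\xi_{21}-m^{\xi'}_{21}|\le2b\|y-y'\|$. Hence
$$|m^\xi_{12}-m^{\xi'}_{12}|\le2b\|y-y'\|+2\sqrt{2b\,m^\xi_{22}}+2\sqrt{2b\,m^{\xi'}_{22}}.$$
As $\tau\downarrow0$, we have $m^\xi_{22}\to E_\xi$. The left side tends to the absolute inner product of $u$ with the vector in the statement. Maximizing over $u$ completes the proof. ∎

We now leave the data of agent $i$ out of the equilibrium conditions. Put $W:=M+L\epsilon+4\sigma$. Let $\Gamma$ be the set of $x\in\mathcal X$ for which there are $\|w\|\le W$ and $v\in\mathcal F_{-i}(x)$ with
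$$\operatorname{col}(w,v)^\top(x'-x)\ge0\quad\text{for all }x'\in\mathcal X.\tag{3}$$
The set $\Gamma$ does not depend on the sample of agent $i$. Define the noise $\nu(x,\xi):=g(x,\xi)-g(x,\mathbb P)$, which satisfies $\|\nu(x,\xi)\|\le s(\xi)$, and let
$$\Phi:=\{u^\top\nu(x,\cdot):x\in\Gamma,\ \|u\|\le1\},\qquad Z:=\sup_{x\in\Gamma}\|e(x)\|=\sup_{\phi\in\Phi}\mathbb E_{\hat{\mathbb P}}\phi,\qquad\bar s:=\sigma+s.$$
If $\Gamma$ is empty, set $Z=0$. Although $\Gamma$ can have very large dimension, the class $\Phi$ is small.

**Lemma 4.** For $\eta\in(0,1]$, there is $\Phi_\eta\subseteq\Phi$ with $\ln|\Phi_\eta|\le C(n+k)\ln(\kappa/\eta)$ such that every $\phi\in\Phi$ is pointwise within $\eta\bar s+6\sqrt{b\theta}$ of an element of $\Phi_\eta$.

*Proof.* Let $x,x'\in\Gamma$, with witnesses $(w,v)$ and $(w',v')$. Adding the two inequalities (3) gives $(z-z')^\top(v-v')\le2W\|y-y'\|$. With $\mathbb Q$ chosen as in (2), it follows that
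$$E_\xi\le\|y-y'\|\big(2M+2s(\xi)+bD+2W\big)+2\|\Pi(z-z')\|^2+\theta.$$
The parenthesis is at most $4\sigma\kappa+2s(\xi)$.

Suppose that $\|y-y'\|\le\delta D$ and $\|\Pi(z-z')\|\le\delta D^\Pi$, where $\delta\le1$. Since $bD\le\sigma\kappa$ and $\sqrt b\,D^\Pi\le\sigma\kappa$, we obtain $bE_\xi\le6\delta\kappa^2\bar s(\xi)^2+b\theta$. Insert this in Lemma 3 and average over $\xi'\sim\mathbb P$, using $\mathbb E\bar s\le2\sigma$. This gives
$$\|\nu(x,\xi)-\nu(x',\xi)\|\le23\kappa\sqrt\delta\,\bar s(\xi)+6\sqrt{b\theta}.$$

Take $\delta=(\eta/(46\kappa))^2$. By covering the ranges of $y$ and $\Pi z$, split $\Gamma$ into at most $(5/\delta)^{n+k}$ cells, within each of which both closeness conditions hold. Choose one point per cell, and let $u$ range over an $\eta/2$-net of the unit ball. The resulting functions form $\Phi_\eta$. ∎

The following estimates are standard. Write $\eta_j:=2^{-j}$.

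**Lemma 5.** (i) Let $J\ge0$ and $H_1\le\dots\le H_J$. Suppose that, for each $1\le j\le J$, a subset of $\Phi$ of size at most $\exp(H_j)$ approximates every element of $\Phi$ pointwise within $2\eta_j\bar s$. Then
$$\mathbb EZ\le C\sigma\Big(\eta_J+K^{-1/2}\sum_{j=1}^J\eta_j\sqrt{H_j}\Big).$$

(ii) If $Y$ is $(L/K)$-Lipschitz in each sample, then $Y\le\mathbb EY+\sigma\sqrt{2t/K}+\sigma t/K$ with probability at least $1-\exp(-t)$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Let $J$ be the number of indices $j\ge1$ with $\sigma\eta_j\ge6\sqrt{b\theta}$, so that $\sigma\eta_J\le12\sqrt{b\theta}$. If $b\theta=0$, let $J\to\infty$ instead. Lemmas 4 and 5(i) give
$$\mathbb EZ\le C\sqrt{b\theta}+C\sigma\sqrt{(n+k)\ln\kappa/K}.$$
Apply Lemma 5(ii), with $t=\ln(2/\beta)\le K$, to both $Z$ and $\mathbb E_{\hat{\mathbb P}}s$. With probability at least $1-\beta$,
$$Z\le\mathbb EZ+3\sigma\sqrt{t/K},\qquad\mathbb E_{\hat{\mathbb P}}s\le4\sigma.$$
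On this event, Lemma 1 shows that every vDRGNE pair has $\|v_i\|\le M+4\sigma+L\epsilon=W$. Thus $x\in\Gamma$, and $\operatorname{err}_i\le L\epsilon+Z$. ∎

### B. The exact rate

For bounded uncertainty we can identify the worst-case error. Fix integers $K\ge1$, $p\ge3$, $n\ge3$, $k\ge0$ and reals $\epsilon\in[0,1]$, $\vartheta\ge0$, $\kappa$. Let $\mathfrak G$ be the family of games satisfying Assumption 1, with any number of agents and any fixed datasets and radii for the agents $j\ne1$, such that:

- $\Xi_1$ lies in a ball of diameter one in $\mathbb R^p$, and $L_1=\sigma_1=1$, $D_1\le3$, $K_1=K$, $\epsilon_1=\epsilon$;
- Assumption 3 holds for agent 1, with $n_1\le n$, $k_1\le k$, $\kappa_1\le\kappa$ and $b_1\theta_1\le\vartheta^2$.

Define, using outer expectation if needed,
$$V:=\sup_{\mathfrak G}\ \mathbb E\big[\sup\{\operatorname{gap}_1(x):x\text{ is a vDRGNE}\}\big].$$

**Theorem 2.** There are universal constants $c,C,\kappa_0>0$ with the following property. Let $\kappa\ge\max\{\kappa_0,(n+k)^{1/p}\}$ and $H:=(n+k)\ln\kappa$. Then
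$$c\,\Psi\le V\le C\,\Psi,\qquad\Psi:=\epsilon+\min\Big\{K^{-1/p},\ \frac{H^{1/2-1/p}}{\sqrt K}+\vartheta\Big\}.$$

*Proof.* The lower bound is proved in Section IV. For the upper bound, note that $s\le1$. Hence every vDRGNE lies in $\Gamma$ for every sample, and $\operatorname{gap}_1\le3(\epsilon+Z)$.

The functions in $\Phi$ are centred and 1-Lipschitz. They therefore admit uniform $\eta$-nets of log-size at most $(C_0/\eta)^p$, with $C_0\ge1$ universal [12]. To see that $C_0$ is universal, extend the functions to the ball and round them to multiples of $\eta/3$ on an $\eta/3$-net with at most $(6/\eta)^p$ points. Joining net points at distance at most $2\eta/3$ gives a connected graph. There are at most $C/\eta$ choices at the root of a spanning tree and seven along each edge. Functions with the same rounding differ by at most $\eta$.

For $T\ge1$, let $\zeta_T:=C_0T^{-1/p}$. Since $p\ge3$, the following sum is geometric with ratio at least $\sqrt2$, and so
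$$\sum_{j\ge1:\ \eta_j\ge\zeta_T}\eta_j(C_0/\eta_j)^{p/2}\le C\zeta_T\sqrt T.\tag{4}$$
Applying Lemma 5(i) to the levels $\eta_j\ge\zeta_K$ gives $\mathbb EZ\le CK^{-1/p}$.

Next, apply Lemma 5(i) to the levels $\eta_j\ge6\vartheta$, letting $J\to\infty$ if $\vartheta=0$. At each level use the smaller of the net above and the net of Lemma 4. By (4), the levels $\eta_j\ge\zeta_H$ contribute at most $C\zeta_H\sqrt H$ to the sum. For the remaining levels, $1/\zeta_H\le H^{1/p}\le\kappa^2$ gives
$$(n+k)\ln(\kappa/\eta_j)\le H\big(3+\ln(\zeta_H/\eta_j)\big),$$
so they also contribute at most $C\zeta_H\sqrt H$. Thus $\mathbb EZ\le C(\vartheta+H^{1/2-1/p}K^{-1/2})$. ∎

*Remark 1.* The rate $\Psi$ never exceeds the rate $\epsilon+K^{-1/p}$ that follows from [1]. It is of smaller order when $H\ll K$ and $\epsilon+\vartheta\ll K^{-1/p}$. Letting $\kappa\to\infty$ shows that some bound on the agent's own constants is necessary for any improvement. These statements concern optimality in the true game. We do not claim that the cost certificate of [1, Lemma 5] holds for radii below those calibrated there.

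### C. Asymptotic consistency and sensitivity

**Corollary 1.** Let Assumptions 1–3 hold for all agents. Suppose that the datasets are independent, that the radii and defects are deterministic, and that $(x_K,v_K)$ is a measurably selected vDRGNE pair.

(i) If $\ln(2/\beta_i)\le K_i$ for all $i$, then with probability at least $1-\sum_i\beta_i$,
$$\operatorname{gap}_i(x_K)\le D_i\mathcal E_i\ \text{ for all }i,\qquad\operatorname{res}(x_K)^2\le\sum_i\mathcal E_i^2.$$

(ii) Consider a sequence of such games indexed by $K_i=1,2,\dots$, in which $\theta_i=0$ and $n_i,k_i,\kappa_i,\sigma_i$ stay bounded. Then, almost surely,
$$\operatorname{err}_i(x_K,v_K)\le L_i\epsilon_i+O\big(\sqrt{\ln K_i/K_i}\big).$$
This holds even if $N$ and $p$ grow arbitrarily fast and the other sample sizes stay bounded.

*Proof.* Condition on the other agents' data and apply Theorem 1. A union bound and (1) give (i). For (ii), take $\beta_i=K_i^{-2}$ and apply the Borel–Cantelli lemma. ∎

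We add two complements that use only standard arguments. The first strengthens [1, Corollary 2]. It needs no assumption on worst-case distributions and keeps the full modulus $\alpha$.

**Proposition 1.** Let Assumption 1 hold, and let $G(\cdot,\xi)$ be $\alpha$-strongly monotone on $\mathcal X$ for every $\xi$, with $\alpha>0$. If $x^\star$ is the variational equilibrium of the true game, then every vDRGNE $x$ satisfies
$$\alpha^2\|x-x^\star\|^2\le\sum_i\big(L_i\epsilon_i+\|e_i(x^\star)\|\big)^2.$$
Here $\|e_i(x^\star)\|\le L_id_W(\hat{\mathbb P}_i,\mathbb P_i)$, and $\mathbb E\|e_i(x^\star)\|^2\le\sigma_i^2/K_i$ under Assumption 2.

*Proof.* See Appendix B. ∎

The second needs no monotonicity and covers non-variational equilibria. It uses the counting principle of multi-task learning [16].

**Proposition 2.** Let Assumption 1 hold with independent datasets, $D_i>0$ and $\sigma_i:=L_i\operatorname{diam}\Xi_i\in(0,\infty)$. Suppose that each $g_i(\cdot,\xi_i)$ is $\Lambda\sigma_i$-Lipschitz on $\mathcal X$. With probability at least $1-\beta$, every DRGNE $x$ satisfies
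$$\sum_i\frac{K_i}{\sigma_i^2}\Big(\frac{\operatorname{gap}_i(x)}{D_i}-L_i\epsilon_i\Big)_+^2\le C\ln(3+\Lambda\operatorname{diam}\mathcal X)\sum_in_i+C\ln\frac2\beta.$$

*Proof.* See Appendix B. ∎

After division by $N$, the average agent pays only for the average dimension. The next section shows that a particular agent can fare much worse.

## IV. Lower bounds

### A. A common construction

Let $2\le m\le2K$, and put
$$\Delta:=\tfrac12m^{-1/p},\qquad\gamma:=\tfrac1{15}\sqrt{m/K}.$$
Let $\Xi_1=\{\omega_1,\dots,\omega_m\}$ be a $\Delta$-separated subset of a ball of diameter one, and let $\mathbb P_1$ be uniform on it. For $S\subseteq\Xi_1$, put $\varphi_S:=\mathbf 1_S-|S|/m-\gamma$. Then $|\varphi_S|\le2$ and $\mathbb E_{\mathbb P_1}\varphi_S=-\gamma$.

**Lemma 6.** With probability at least $1/28$, some $S$ satisfies $\mathbb E_{\hat{\mathbb P}_1}\varphi_S\ge0$.

*Proof.* See Appendix C. ∎

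We call such a set *misleading*. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and support in $(-1,1)$. Given $2^m$ points $q_S$ at mutual distances at least $2/\lambda$, define
$$\psi(q,\xi):=\sum_S\chi(\lambda^2\|q-q_S\|^2)\,\varphi_S(\xi).$$
The summands have disjoint supports in $q$. Hence, in every dimension,
$$\psi(q_S,\cdot)=\varphi_S,\qquad|\psi|\le2,\qquad\|\nabla_q\psi\|\le C\lambda,\qquad\|\nabla_q^2\psi\|\le C\lambda^2.\tag{5}$$

In each game below, agent 1 controls a coordinate $t\in[0,1]$, and $h_1$ does not depend on $\xi$ when $t=0$. At such points, $\mathcal R_1$ touches the convex empirical cost from above. Therefore
$$g_1(x,\hat{\mathbb P}_1)\in\partial_{x_1}\mathcal R_1(x)\quad\text{whenever }t=0,\tag{6}$$
whatever the radius $\epsilon$. We take $\mathcal D=X$, and $\mathcal X=X$ unless stated otherwise.

### B. Proof of the lower bound in Theorem 2

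*1) The agent's own radius.* Let $N=1$, $\Xi_1=\{0,\omega\}$ with $\|\omega\|=1$, $\mathbb P_1=\delta_0$ and $h_1=t(\|\xi\|-\epsilon)$. Then $\mathcal R_1=0$ on $[0,1]$, so $t=0$ is a vDRGNE. Its gap is $\epsilon$, and thus $V\ge\epsilon$.

*2) The agent's own dimension.* Let $\lambda:=\kappa^{1/3}$, which is at least 8 if $\kappa_0$ is large, and let $m:=\min\{2K,\lfloor(n-2)\log_2(\lambda/2)\rfloor\}$. Lifting a packing of the unit ball of $\mathbb R^{n-2}$ to a hemisphere gives suitable points $q_S$ on the unit sphere of $\mathbb R^{n-1}$.

Agent 1 controls $(t,y)$ and agent 2 controls $z$, with $y$ and $z$ in the unit ball of $\mathbb R^{n-1}$. Put $A(t):=\tanh(\lambda t)/\lambda$, so that
$$|A|\le\min\{|t|,1/\lambda\},\qquad0\le1-A'\le\min\{1,\lambda|t|\},\qquad|A''|\le2\lambda.$$
Let the subscripts 0 and 1 denote evaluation of $\psi$ and its derivatives at $(z,\xi)$ and $(2z-y,\xi)$, respectively. Define
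$$f:=t\psi_0+A(t)(\psi_1-\psi_0).$$
Both $\partial_tf=(1-A')\psi_0+A'\psi_1$ and $\nabla_yf=-A\nabla\psi_1$ are bounded by $C$. In a direction $(\dot t,\dot y,\dot z)$, the Jacobian of $(\partial_tf,\nabla_yf,0)$ has quadratic form
$$A''(\psi_1-\psi_0)\dot t^2+(1-A')\dot t\,\nabla\psi_0^\top\dot z+2A'\dot t\,\nabla\psi_1^\top(\dot z-\dot y)-A\,\dot y^\top\nabla^2\psi_1(2\dot z-\dot y).$$
For $|t|\le2$, by (5), its absolute value is at most
$$\mu\big(\dot t^2+\|\dot z-\dot y\|^2+|t|\,\|\dot z\|^2\big),\qquad\mu:=C\lambda^2.\tag{7}$$

With $a:=c\Delta$, consider the costs
$$h_1=af+\tfrac{a\mu}2\big(t^2+\|y-z\|^2+t(1-\|z\|^2)\big),\qquad h_2=\tfrac{a\mu}2\big(\|y-z\|^2+t\|z\|^2\big).$$
The terms containing $\mu$ contribute exactly $a\mu(\dot t^2+\|\dot z-\dot y\|^2+t\|\dot z\|^2)$ to the quadratic form of the Jacobian of $G$. By (7), $G(\cdot,\xi)$ is monotone on $X$. Taking $\dot z=0$ shows that $h_1$ is convex in $(t,y)$ for $|t|<2$.

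For small $c$, the gradient $g_1$ is 1-Lipschitz in $\xi$. Moreover, $k_1=\theta_1=0$, $D_1\le3$ and $\kappa_1\le C\lambda^2\le\kappa$ if $\kappa_0$ is large. The game therefore belongs to $\mathfrak G$.

At $(t,y,z)=(0,q_S,q_S)$, we have $G=(a\varphi_S,0,0)$. If $S$ is misleading, (6) shows that this point is a vDRGNE. Its gap is $a\gamma$, so Lemma 6 gives $V\ge c\,m^{1/2-1/p}K^{-1/2}$.

*3) Non-monotone directions.* Suppose $k\ge1$. Keep $\lambda$, and take $m:=\min\{2K,\lfloor k\log_2(\lambda/2)\rfloor\}$. Agent 2 has zero cost and controls $z$ in the unit ball of $\mathbb R^k$, where we place the points $q_S$. Agent 1 controls only $t$ and has cost $h_1=at\,\psi(z,\xi)$, with $a=c\Delta$.

By (5), Assumption 3 holds with $b_1=1$ and $\Pi_1=C\lambda I$. Also, $\theta_1=0$ and $\kappa_1\le C\lambda\le\kappa$. For misleading $S$, the point $(0,q_S)$ is a vDRGNE with gap $a\gamma$.

The larger of the values of $m$ in cases 2 and 3 is at least $c\min\{K,H\}$. Hence
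$$V\ge c\min\{K^{-1/p},\ H^{1/2-1/p}K^{-1/2}\}.$$

*4) The other agents' radii.* Suppose $\vartheta>0$. Put $m:=2K$, $d:=6m$, $\rho:=\min\{\vartheta,1\}/2$ and $\delta:=\rho/\sqrt d$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $\exp(-d/8)$ of the cube $\{\pm\delta\}^d$. Greedy selection therefore gives at least $\exp(d/8)\ge2^m$ points of this cube at mutual Euclidean distances at least $\rho$. Choose the $q_S$ among them, and take $\lambda:=2/\rho$.

Agent 1 controls $t$ and has cost
$$h_1=t^2/2+at\,\psi(z,\xi),\qquad a:=c\min\{\rho,\Delta\}.$$
There are $2d$ further agents. They control $z_j,z_j'\in[-1,1]$ for $j=1,\dots,d$, with respective costs
$$z_j^2/2+\zeta_j(z_j-z_j'),\qquad z_j'^2/2+\zeta_j'(z_j'-z_j).$$
Their uncertainties $\zeta_j,\zeta_j'$ range over $[-1,1]$, their true and empirical distributions are concentrated at zero, and their radii equal $\delta$.

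For small $c$, the gradient $g_1$ is 1-Lipschitz in $\xi$ and $a\|\nabla\psi\|\le1$. Thus $G(\cdot,\xi)$ is $\tfrac12$-strongly monotone, $b_1=1$, $k_1=0$ and $\kappa_1\le C$. Lemma 2(ii) gives the defect $\theta_1=4\rho^2\le\vartheta^2$, so the game belongs to $\mathfrak G$.

The robust cost of the agent controlling $z_j$ is $z_j^2/2+\delta|z_j-z_j'|$. Its subdifferential contains zero when $z_j=z_j'=\pm\delta$, and the same is true for its partner. Hence $(t,z,z')=(0,q_S,q_S)$ is a vDRGNE whenever $S$ is misleading. Its gap is $a\gamma$, which gives $V\ge c\min\{\vartheta,K^{-1/p}\}$.

Averaging the three lower bounds obtained above yields $V\ge c\,\Psi$. ∎

*Remark 2.* The equilibria in case 4 persist when the opponents' radii increase. Taking $\vartheta=1$ gives a $\tfrac12$-strongly monotone game with $24K+1$ agents. In it, any opponents' radii of at least $K^{-1/2}$ produce, with constant probability, a vDRGNE with $\operatorname{gap}_1\ge cK^{-1/p}$. If all radii are zero, Theorem 2 gives an expected gap of $O(K^{-1/2})$ for the same costs.

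### C. Shared data and non-variational equilibria

**Proposition 3.** For every $K,p\ge1$, there are $\tfrac12$-strongly monotone games with $n_1=L_1=\sigma_1=1$, $k_1=\theta_1=\epsilon_1=0$ and $\kappa_1\le C$, such that $\operatorname{gap}_1\ge cK^{-1/p}$ holds for every sample:

(i) at a vDRGNE, if the other agents use the dataset of agent 1;

(ii) at some DRGNE, although the other agents have deterministic costs.

*Proof.* Take $m=2K$ and $z\in[0,1]^m$, and let $h_1(x,\omega_j)=t^2/2-(\Delta/2)\,t(1-z_j)$. Let $\hat z$ be the indicator vector of the sampled atoms. At $(t,z)=(0,\hat z)$, the empirical gradient of agent 1 is zero. At least half of the atoms are unsampled, so its gap is at least $\Delta/4$.

For (i), give the agent controlling $z_j$ radius zero and cost $z_j^2/2-Kz_j\mathbf 1\{\xi=\omega_j\}$. Its best response on the shared dataset is $\hat z_j$.

For (ii), add agents controlling $z_j'\in[0,1]$. Use the costs $(z_j-1)^2/2$ and $(z_j'-1)^2/2$ and the shared constraints $z_j+z_j'\le1$. Then $(0,\hat z,\mathbf 1-\hat z)$ is a DRGNE.

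In both games, the Jacobian of $G(\cdot,\xi)$ is the identity plus one off-diagonal entry $\Delta/2$. This gives the stated monotonicity, and the other constants are immediate. ∎

## V. Conclusion

We have determined, up to universal constants, the worst-case rate at which variational Wasserstein DR equilibria become optimal for an individual agent. With private data and a monotone robust game, the rate is governed by that agent's own sample size, dimension and radius. Non-monotone directions and the other agents' radii each add a term that cannot be removed. Our lower bounds concern the worst equilibrium, and it remains open whether a suitable selection rule can avoid the term caused by the other agents' radii.

## Appendix

### A. Proofs of Section II

*Proof of Lemma 1.* Let $\hat h:=\mathbb E_{\hat{\mathbb P}_i}h_i$ and $x^t:=(x_i+tu,x_{-i})$, where $\|u\|=1$ and $t>0$ is small. The function $h_i(x^t,\cdot)-h_i(x,\cdot)$ is $L_it$-Lipschitz. Its mean under any distribution in the ball is therefore at most $\hat h(x^t)-\hat h(x)+L_i\epsilon_it$. Hence
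$$t\,v_i^\top u\le\mathcal R_i(x^t)-\mathcal R_i(x)\le\hat h(x^t)-\hat h(x)+L_i\epsilon_it.$$
Divide by $t$, let $t\downarrow0$, and maximize over $u$. ∎

*Proof of Lemma 2.* Take $\mathbb Q_j=\hat{\mathbb P}_j$. By Lemma 1, the left side of (2) is at most $2\sum_{j\ne i}L_j\epsilon_j\|x_j-x_j'\|$, which proves (i). This quantity is at most $2r_i\|z-z'\|\le a\|z-z'\|^2+r_i^2/a$ for every $a>0$, which proves (ii).

For (iii), the case $x=x'$ is trivial. Otherwise, take the $\mathbb Q$ that represents $v$. The left side of (2) then equals $(z-z')^\top(B_{\mathbb Q'}(x')-B_{\mathbb Q}(x'))$. This is at most $(\sum_{j\ne i}L_j^2c_j^2)^{1/2}\|x-x'\|^2\le\alpha\|x-x'\|^2$. ∎

### B. Proofs of Section III

*Proof of Lemma 5.* (i) Let $\phi_j$ be the approximation of $\phi$ at level $j$, with $\phi_0:=0$. Write
$$\phi=(\phi-\phi_J)+\sum_{j=1}^J(\phi_j-\phi_{j-1}).$$
The first term contributes at most $2\eta_J\mathbb E\bar s\le4\sigma\eta_J$ to $\mathbb EZ$. At level $j$ there are at most $\exp(2H_j)$ increments. Each is centred and bounded pointwise by $6\eta_j\bar s$.

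The expected maximum of $Q$ Rademacher sums whose coefficient vectors have norm at most $R$ is at most $R\sqrt{2\ln Q}$ [11]. After symmetrization, level $j$ therefore contributes at most
$$\frac{24\eta_j\sqrt{H_j}}K\,\mathbb E\Big(\sum_{\ell=1}^K\bar s(\xi^{(\ell)})^2\Big)^{1/2}\le48\sigma\eta_j\sqrt{H_j/K}.$$

(ii) The $\ell$-th Doob martingale difference of $Y$ is bounded in absolute value by $s(\xi^{(\ell)})/K$. Expanding its conditional exponential moment and using Assumption 2 gives
$$\ln\mathbb E\exp(\lambda(Y-\mathbb EY))\le\frac{\lambda^2\sigma^2/K}{2(1-\lambda\sigma/K)},\qquad0<\lambda<K/\sigma.$$
The claim is the corresponding Chernoff bound [11, Section 2.4]. ∎

*Proof of Proposition 1.* The map $\hat F:=\operatorname{col}(g_i(\cdot,\hat{\mathbb P}_i))_i$ is $\alpha$-strongly monotone. The two variational inequalities give $(x-x^\star)^\top(v-F_{\mathbb P}(x^\star))\le0$. Therefore
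$$\alpha\|x-x^\star\|^2\le(x-x^\star)^\top\big(\hat F(x)-v+F_{\mathbb P}(x^\star)-\hat F(x^\star)\big).$$
Lemma 1 and the Cauchy–Schwarz inequality give the first claim. The bound on $\|e_i(x^\star)\|$ follows from Lipschitz continuity in $\xi_i$. Finally, $e_i(x^\star)$ averages $K_i$ independent centred vectors, each with second moment at most $\sigma_i^2$. ∎

*Proof of Proposition 2.* At a DRGNE, each agent has a subgradient $v_i$ with $v_i^\top(y-x_i)\ge0$ for all $y\in\mathcal X_i(x_{-i})$. By Lemma 1, $\operatorname{gap}_i\le D_i(L_i\epsilon_i+\|e_i(x)\|)$.

Let $d:=\sum_in_i$. For $x\in\mathcal X$ and $u$ in the unit ball of $\mathbb R^d$, define
$$Y(x,u):=\sum_i\frac{\sqrt{K_i}}{\sigma_i}\,u_i^\top e_i(x).$$
The sum in the statement is at most $(\sup Y)^2$. Hoeffding's inequality, applied to all the independent samples together, shows that $Y$ has sub-Gaussian increments, with a universal constant, in the metric
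$$\|u-u'\|+\min\{1,\Lambda\|x-x'\|\}.$$
This metric has diameter at most 3. Its $\eta$-entropy is at most $h(\eta):=2d\ln\big(1+4(1+\Lambda\operatorname{diam}\mathcal X)/\eta\big)$. Since $Y(x,0)=0$, Dudley's tail bound [13, Theorem 8.1.6] gives
$$\sup Y\le C\int_0^3\sqrt{h(\eta)}\,d\eta+C\sqrt{\ln(2/\beta)}$$
with probability at least $1-\beta$. The integral is at most $C\sqrt{d\ln(3+\Lambda\operatorname{diam}\mathcal X)}$. ∎

### C. Proofs of Section IV

*Proof of Lemma 6.* Let $Y_j$ be the number of samples equal to $\omega_j$, minus $K/m$. This centred binomial variable has variance $w=(K/m)(1-1/m)\ge K/(2m)\ge1/4$. Its fourth moment is at most $3w^2+w\le7w^2$. Hölder's inequality then gives $\mathbb E|Y_j|\ge\sqrt{w/7}$.

Let $T:=\max_S(\hat{\mathbb P}_1(S)-\mathbb P_1(S))=\frac1{2K}\sum_j|Y_j|$. Then
$$\mathbb ET\ge\frac m{2K}\sqrt{w/7}\ge2\gamma,\qquad\mathbb ET^2\le\Big(\frac m{2K}\Big)^2w.$$
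By the Paley–Zygmund inequality, $T\ge\gamma$ with probability at least $(\mathbb ET)^2/(4\mathbb ET^2)\ge1/28$. On this event, a maximizing $S$ satisfies $\mathbb E_{\hat{\mathbb P}_1}\varphi_S=T-\gamma\ge0$. ∎
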